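\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{Sharp Distribution-Free Error Bounds for Unsupervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distribution-Free Error Bounds for Unsupervised Classification}
\institute{}
\maketitle

\begin{abstract}
Unsupervised classification scores a partition of the data by the error of a classifier trained on it. For the Gaussian plug-in classifier, Yang and Huang bound this error by a cut in the degree-normalized similarity graph, and propose to cluster by minimizing the cut. Their bound requires smooth positive class densities, but the minimization runs over all labelings. We determine what a small cut guarantees when nothing is assumed about the data, the labeling or the bandwidth. The least cut of a labeled sample in $\R^d$ with training error at least $\eps$ lies between $\Psi_d(\eps/2)$ and $\Psi_{d-1}(2\eps)$, for an explicit function $\Psi_d$. Its exact order is $\eps^{3/2}(\log\frac1\eps)^{-(d-1)/4}$ for fixed $d$, and $\lambda_*^d$ with $\lambda_*\approx0.6616$ for fixed $\eps$. The proof rests on a sharp form of the covering lemma for kernel rules: for the Gaussian kernel, the best constant is exactly $(4/3)^{d/2}$ in every dimension. This also gives the maximal degree of the similarity graph induced by the nearest neighbor classifier. Finally, every non-Gaussian kernel has a strictly larger covering constant.
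\end{abstract}

\section{Introduction}

Graph-based clustering methods look for a partition of the data that cuts little pairwise similarity. A common similarity is the Gaussian kernel divided by the geometric mean of the degrees of the two points, as in spectral clustering \cite{Ng01} and Diffusion maps \cite{Coifman06}.

Unsupervised classification gives such cuts a statistical meaning. Following the unsupervised SVM \cite{Xu04}, it treats each partition as a hypothetical labeling and judges it by the error of the classifier it trains. Yang and Huang \cite{YH12} carry this out for two nonparametric classifiers; see also \cite{Yang14}. They express the error of the soft nearest neighbor classifier (NN) as a cut $\cH$. They bound the error of the plug-in classifier by $2\cG+O(h^\gamma)$, where $\cG$ is the cut for the degree-normalized Gaussian kernel of bandwidth $h$. These results are asymptotic, and the class densities must be H\"older-$\gamma$ smooth and bounded away from zero. The partitions examined by a clustering algorithm need not look like samples from such classes. Later analyses of graph cuts and graph Laplacians cover Euclidean domains \cite{GTS16}, unions of manifolds \cite{BS25}, and measures with coarse doubling and Poincar\'e properties \cite{Divol26}, but they too assume some regularity. We therefore ask: \emph{for arbitrary data and an arbitrary labeling, how small can $\cG$ be while the plug-in classifier still has error $\eps$?}

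In supervised classification, assumptions on the data are removed by covering arguments that go back to Stone \cite{Stone77}. For a regular kernel $k$, the covering lemma of Devroye and Krzy\.zak \cite{DK89} (see also \cite[Chapter 10]{DGL96}) says that
\begin{equation}\label{eq:rho}
\rho(k)=\sup_{\mu,\,z}\int\frac{k(x-z)}{(k*\mu)(x)}\,\mu(dx)
\end{equation}
is finite, where $\mu$ ranges over all probability measures on $\R^d$. For the indicator of a ball, Aldaz \cite{Aldaz21} relates the best constant to packing numbers of kissing type. To our knowledge, the best constant has not been found for the Gaussian kernel, nor has the kernel that minimizes it.

We settle both points and use the first to answer our question. The Gaussian kernel has $\rho=(4/3)^{d/2}$ (Theorem~\ref{thm:cover}), and every non-Gaussian kernel has a larger constant (Theorem~\ref{thm:kernel}). An identity for Gaussian kernels on triples of points turns the covering inequality into a moment bound for the ratio of the degrees at the two ends of an edge. This gives a lower bound on $\cG$ in terms of the error, and an explicit configuration attains the same expression with $d-1$ in place of $d$ and with the error changed by a factor of four (Theorem~\ref{thm:main}). In fixed dimension, the error is thus controlled by $\cG^{2/3}(\log\frac1\cG)^{(d-1)/6}$ for small $\cG$, and by nothing of smaller order. In high dimension, $\cG$ can understate a constant error by a factor of about $1.51^d$, and by no more (Theorem~\ref{thm:order}).

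Two ingredients come from other fields. Lemma~\ref{lem:var} is a weighted form of the maximum diversity theorem of Leinster and Meckes \cite{LM16}, which Leinster and Roff \cite{LR21} extended to compact spaces. We include a short proof. Theorem~\ref{thm:kernel} uses the sharp Young inequality \cite{Beckner75,BL76}, as Arias-de-Reyna, Ball and Villa \cite{ABV98} did to find many separated points in a convex body.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} treats the NN and plug-in classifiers and then relates the results to kernel selection and Low Density Separation. Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

Let $P$ be any distribution of a couple $(X,Y)$ in $\R^d\times\{1,\dots,Q\}$. Let $\mu$ be the law of $X$, and let $\mu_i=P(X\in\cdot\,,Y=i)$. The main case is the empirical distribution of points $X_1,\dots,X_n$ with hypothetical labels $Y_1,\dots,Y_n$, which we call a \emph{labeled sample}. Put
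\[
K(x)=e^{-\|x\|^2/2},\qquad f=K*\mu,\qquad f_i=K*\mu_i .
\]
For a labeled sample, $f$ is the kernel density estimator up to a constant factor, which cancels in all the criteria below. Since the data can be rescaled, we take the bandwidth to be $1$ unless stated otherwise.

\subsection*{The Two Similarity Kernels}

With $(X',Y')$ an independent copy of $(X,Y)$, define
\[
\cH=\E\left[\1_{\{Y\ne Y'\}}\frac{K(X-X')}{f(X)}\right],\qquad
\cG=\E\left[\1_{\{Y\ne Y'\}}\frac{K(X-X')}{\sqrt{f(X)f(X')}}\right].
\]
For a labeled sample these are the two cuts of \cite{YH12}. That is, with $\theta_{lm}=\1_{\{Y_l\ne Y_m\}}$ we have $\cH=n^{-2}\sum_{l<m}\theta_{lm}H_{lm}$ and $\cG=n^{-2}\sum_{l,m}\theta_{lm}G_{lm}$, where
\[
H_{lm}=K(X_l-X_m)\left(\frac1{f(X_l)}+\frac1{f(X_m)}\right),\qquad
G_{lm}=\frac{K(X_l-X_m)}{\sqrt{f(X_l)f(X_m)}} .
\]

Let $\pi$ be the probability measure on pairs $((x,i),(y,j))$ with density $K(x-y)/f(x)$ with respect to $P\otimes P$. Put $L=f(y)/f(x)$ and $D=\{i\ne j\}$. Then
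\begin{equation}\label{eq:pi}
\cH=\pi(D),\qquad \cG=\int_D L^{-1/2}\,d\pi .
\end{equation}

\subsection*{The Worst-Case Misclassification Error}

The soft NN rule assigns $x$ to class $i$ with probability $f_i(x)/f(x)$. Its error is $\E[1-f_Y(X)/f(X)]=\cH$. The plug-in classifier $F$ assigns $x$ to a class maximizing $f_i(x)$, with any rule for ties. Its error is $R=P(F(X)\ne Y)$. For a labeled sample this is the training error; the error on new data is treated in Corollary~\ref{cor:gen}. Since $F(X)\ne Y$ implies $f_Y(X)\le f(X)/2$,
\begin{equation}\label{eq:RH}
R\le2\cH .
\end{equation}
The inequality of arithmetic and geometric means gives $\cG\le\cH$. To control $R$ by $\cG$ we need a bound in the other direction.

\begin{definition}
$\Gamma_d(\eps)$ is the infimum of $\cG$ over all labeled samples in $\R^d$, of any size and with any number of classes, for which $R\ge\eps$.
\end{definition}

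We describe $\Gamma_d$ by the function
\begin{equation}\label{eq:psi}
\Psi_d(\eps)=\eps\sup_{1/2<t<1}\left[\eps\,(1-t^2)^{d/2}\right]^{\frac1{4t-2}},\qquad 0\le\eps\le1,\quad d\ge0,
\end{equation}
which increases with $\eps$ and decreases with $d$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

\section{Main Results}\label{sec:main}

We first find the largest possible degree in the NN similarity graph. The same inequality then yields the error bound for the plug-in classifier.

\subsection{The Similarity Induced by the Nearest Neighbor Classifier}

The following lemma replaces the integral in (\ref{eq:rho}) by a ratio of quadratic forms.

\begin{lemma}\label{lem:var}
Let $k>0$ and $w\ge0$ be bounded Borel functions on $\R^d$, with $k$ even. For finite nonzero measures put $\langle\mu,\nu\rangle=\iint k(x-y)\,\mu(dx)\nu(dy)$ and
\[
J(\mu)=\int\frac{w}{k*\mu}\,d\mu,\qquad
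I(\mu)=\frac{\left(\int\sqrt w\,d\mu\right)^2}{\langle\mu,\mu\rangle}.
\]
Then $I\le J$ and $\sup J=\sup I$. If this supremum is finite and $J$ attains it at $\mu$, then $I(\mu)=J(\mu)$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $I\le J$. Both functionals are unchanged when $\mu$ is multiplied by a constant.

Suppose that $J(\mu)<\infty$ and that $\mu$ maximizes $J$ among the measures absolutely continuous with respect to $\mu$. Put $q=w/(k*\mu)^2$. For bounded $g$ we have $|k*(g\mu)|\le\|g\|_\infty\,k*\mu$, so $J((1+\delta g)\mu)$ can be differentiated under the integral at $\delta=0$. This gives
\[
\iint k(x-y)\,q(x)\,\big(g(x)-g(y)\big)\,\mu(dx)\mu(dy)=0 .
\]
The integral converges absolutely, because $\iint k(x-y)q(x)\,d\mu\,d\mu=J(\mu)$. Exchanging $x$ and $y$ and adding,
\[
\iint k(x-y)\big(q(x)-q(y)\big)\big(g(x)-g(y)\big)\,\mu(dx)\mu(dy)=0 .
\]
Take $g=\arctan q$. Since $k>0$, the function $q$ equals a constant $c$ $\mu$-almost everywhere. Hence $J(\mu)=c\langle\mu,\mu\rangle$ and $\int\sqrt w\,d\mu=\sqrt c\,\langle\mu,\mu\rangle$, so $J(\mu)=I(\mu)$. This proves the last assertion.

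On the simplex of probability measures carried by a given finite set, $J$ is continuous and has a maximizer, to which the previous paragraph applies. So $J\le\sup I$ on all finitely supported measures.

Finally, let $\mu$ be any probability measure, and let $\hat\mu_n$ be the empirical measure of $n$ independent draws $X_l$ from it. Jensen's inequality, conditionally on $X_1$, gives
\[
\sup I\ \ge\ \E J(\hat\mu_n)=\E\frac{w(X_1)}{(k*\hat\mu_n)(X_1)}\ \ge\ \int\frac{w}{k(0)/n+k*\mu}\,d\mu .
\]
The right side increases to $J(\mu)$ as $n\to\infty$.
\qed
\end{proof}

\begin{theorem}\label{thm:cover}
For every probability measure $\mu$ on $\R^d$, every $z\in\R^d$ and every $0<t<1$,
\begin{equation}\label{eq:cover}
\int\frac{K(x-z)^{2-2t}}{(K*\mu)(x)}\,\mu(dx)\ \le\ (1-t^2)^{-d/2}.
\end{equation}
Equality holds if and only if $\mu$ is the normal distribution $N(z,\frac t{1-t}I_d)$. In particular, $t=\frac12$ gives $\rho(K)=(4/3)^{d/2}$.
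\end{theorem}

\begin{proof}
We may take $z=0$. Apply Lemma~\ref{lem:var} with $k=K$ and $\sqrt w=K^{1-t}$. For $\nu=N(0,\frac t{1-t}I_d)$, Gaussian integration gives
\[
K*\nu=(1-t)^{d/2}K^{1-t},\qquad \langle\nu,\nu\rangle=\left(\frac{1-t}{1+t}\right)^{d/2}.
\]
The Fourier transform of $K$ is strictly positive, so $\langle\cdot,\cdot\rangle$ is an inner product on finite signed measures. Therefore
\[
I(\mu)=(1-t)^{-d}\,\frac{\langle\mu,\nu\rangle^2}{\langle\mu,\mu\rangle}\le(1-t)^{-d}\langle\nu,\nu\rangle=(1-t^2)^{-d/2},
\]
and $\nu$ is the only probability measure giving equality. Lemma~\ref{lem:var} transfers both statements to $J$.
\qed
\end{proof}

\begin{corollary}\label{cor:degree}
In every sample in $\R^d$, each point satisfies
\[
\frac1n\sum_{m\ne l}H_{lm}\le1+(4/3)^{d/2}.
\]
Hence changing one label changes $\cH$ by at most $(1+(4/3)^{d/2})/n$. In every dimension, no smaller constant works for all $n$ in either statement.
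\end{corollary}

\begin{proof}
The terms with denominator $f(X_l)$ contribute $1-1/(nf(X_l))$. The other terms contribute at most $\rho(K)$.

For sharpness, take $l=1$ and $X_1=0$, and draw the other points independently from $\nu=N(0,I_d)$. The first contribution tends to $1$ in mean. By Jensen's inequality, the mean of the second is at least $\frac{n-1}n\int K/(\frac2n+K*\nu)\,d\nu$, which tends to $(4/3)^{d/2}$. Starting from a constant labeling, a change of $Y_1$ increases $\cH$ by exactly $n^{-2}\sum_{m\ne1}H_{1m}$.
\qed
\end{proof}

\subsection{The Error Bound for the Plug-in Classifier}

By (\ref{eq:pi}), $\cG$ can be much smaller than $\cH$ only if the degree ratio $L$ is often large. The ratio itself has no bound depending only on $d$, but its moments of order less than one do.

\begin{lemma}\label{lem:moment}
For every $P$ and every $\frac12<t<1$,
\[
\int L^{2t-1}\,d\pi\le(1-t^2)^{-d/2}.
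\]
\end{lemma}

\begin{proof}
Put $\beta=2t-1$ and $s=1-\beta=2-2t$. Writing $f(y)^\beta=f(y)^{-s}\int K(y-z)\mu(dz)$,
\begin{equation}\label{eq:triple}
\int L^\beta d\pi=\iiint\frac{K(x-y)K(y-z)}{f(x)^{1+\beta}f(y)^{s}}\,\mu(dx)\mu(dy)\mu(dz).
\end{equation}
Define the point $v=v(y,z)$ by $y=sv+\beta z$. Expanding the squares shows that
\[
s\|x-v\|^2=\|x-y\|^2+\frac\beta s\|y-z\|^2-\beta\|x-z\|^2 .
\]
Equivalently, $K(x-v)^s=K(x-y)K(y-z)^{\beta/s}K(x-z)^{-\beta}$. The integrand in (\ref{eq:triple}) therefore equals $A^sB^\beta$, where
\[
A=\frac{K(y-z)}{f(y)}\cdot\frac{K(x-v)^s}{f(x)},\qquad
B=\frac{K(x-y)}{f(x)}\cdot\frac{K(x-z)^s}{f(x)} .
\]

Integrate $A$ first in $x$. Since $v$ does not depend on $x$, Theorem~\ref{thm:cover} bounds the integral of its second factor by $(1-t^2)^{-d/2}$. Its first factor then integrates to $1$ in $z$.

Integrate $B$ first in $y$, which removes its first factor, and then apply Theorem~\ref{thm:cover} in $x$. Thus $A$ and $B$ both have integral at most $(1-t^2)^{-d/2}$. The claim follows from $A^sB^\beta\le sA+\beta B$.
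\qed
\end{proof}

To show that little is lost, we will place one class on a sphere around the other. The next lemma bounds the vote that the sphere casts for itself.

\begin{lemma}\label{lem:sphere}
Let $\sigma_r$ be the uniform distribution on the sphere $\{\|x\|=r\}$ in $\R^d$, and let $u=e^{-r^2/2}$. On this sphere,
\[
K*\sigma_r\le u\sup_{0\le t<1}u^{1-2t}(1-t^2)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Let $M(\kappa)=\int e^{\kappa\omega_1}\sigma_1(d\omega)$. On the sphere, $K*\sigma_r=e^{-r^2}M(r^2)$. So it suffices to prove, for $\kappa\ge0$,
\begin{equation}\label{eq:bessel}
\log M(\kappa)\le\sup_{0\le t<1}\left\{\kappa t+\tfrac{d-1}2\log(1-t^2)\right\}.
\end{equation}
For $d=1$ this says $\cosh\kappa\le e^\kappa$. For $d\ge2$ it is the integrated form of a classical bound on ratios of Bessel functions, whose proof we recall.

The function $x\mapsto M(\|x\|)$ equals its own Laplacian, so $M''+(d-1)M'/\kappa=M$. Put $a=M'/M\in[0,1)$. Since $\log M$ is convex,
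\[
0\le a'=1-a^2-(d-1)a/\kappa ,
\]
which means $(d-1)a/(1-a^2)\le\kappa$. The supremum in (\ref{eq:bessel}) is attained at the solution $t(\kappa)$ of $(d-1)t/(1-t^2)=\kappa$, and its derivative in $\kappa$ is $t(\kappa)\ge a(\kappa)$. Both sides of (\ref{eq:bessel}) vanish at $\kappa=0$, so the inequality follows.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $P$, and in particular for every labeled sample,
\begin{equation}\label{eq:main}
\cG\ \ge\ \Psi_d(\cH)\ \ge\ \Psi_d(R/2).
\end{equation}
Moreover, for all $d\ge1$ and $0<\eps<\frac12$,
\begin{equation}\label{eq:sandwich}
\Psi_d(\eps/2)\ \le\ \Gamma_d(\eps)\ \le\ \Psi_{d-1}(2\eps),
\end{equation}
and two classes suffice for the upper bound.
\end{theorem}

\begin{proof}
Let $\frac12<t<1$ and $\beta=2t-1$. By (\ref{eq:pi}) and H\"older's inequality,
\[
\cH\le\left(\int_DL^{-1/2}d\pi\right)^{\frac{2\beta}{1+2\beta}}\left(\int L^\beta d\pi\right)^{\frac1{1+2\beta}} .
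\]
With Lemma~\ref{lem:moment} this becomes
\begin{equation}\label{eq:holder}
\cH^{4t-1}\le(1-t^2)^{-d/2}\,\cG^{4t-2}.
\end{equation}
Optimizing over $t$ and using (\ref{eq:RH}) gives (\ref{eq:main}), and hence the lower bound in (\ref{eq:sandwich}).

For the upper bound, define $u\in(0,1)$ and $r>0$ by
\[
\sqrt u=\Psi_{d-1}(2\eps)/(2\eps),\qquad u=e^{-r^2/2},
\]
and take $\mu_1=\eps\sigma_r$ and $\mu_2=(1-\eps)\delta_0$. The quantity $u^{1-2t}(1-t^2)^{(d-1)/2}$ is at most $1/(2\eps)$ for $t>\frac12$ by the choice of $u$, and at most $1$ for $t\le\frac12$. Lemma~\ref{lem:sphere} therefore gives
\begin{equation}\label{eq:margin}
f_1\le u/2<(1-\eps)u=f_2\qquad\text{on the sphere}.
\end{equation}
So all of class $1$ is misclassified, and $R\ge\eps$. Also $f(0)\ge1-\eps$, and $f\ge(1-\eps)u$ on the sphere. Hence
\[
\cG\le2\eps(1-\eps)\frac{u}{(1-\eps)\sqrt u}=\Psi_{d-1}(2\eps).
\]

To obtain labeled samples, take $\lceil\eps n\rceil$ points of class $1$ on the sphere, with empirical measures converging weakly to $\sigma_r$. Place the remaining points, of class $2$, within distance $1/n$ of the origin. The functions $f_1,f_2$ converge uniformly on compact sets. So the strict inequality in (\ref{eq:margin}) persists for large $n$, and $\cG$ converges to its value for the distribution above.
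\qed
\end{proof}

For example, $t=\frac34$ in (\ref{eq:holder}) gives the simple bound $R\le2\,(16/7)^{d/4}\sqrt{\cG}$.

When $d$ is fixed and $\eps\to0$, the two sides of (\ref{eq:sandwich}) differ by a logarithmic factor. The following tail bound shows that the upper one has the correct order.

\begin{lemma}\label{lem:tail}
There is a constant $C_d$ such that, for every $P$ and every $\lambda\ge2$,
\[
\pi(L>\lambda)\le C_d\,\lambda^{-1}(\log\lambda)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Constants $C$ below depend only on $d$. Tile $\R^d$ by cubes of diameter $1$. On each cube $U$ we have $f\ge e^{-1/2}\mu(U)$, so
\begin{equation}\label{eq:cube}
\int_U\frac{d\mu}f\le\sqrt e .
\end{equation}
Put $b_U=\sup_Uf$. Then $\sum_Ub_U\le\int\sum_U\sup_{x\in U}K(x-y)\,\mu(dy)\le C$.

Fix a cube $U$ with center $c$ and mass $m>0$. Let $f_U=K*(\mu|_U)$ and $\tau=b_U/\lambda$. If $y\in U$ and $L>\lambda$, then $f_U(x)\le f(x)<\tau$. Therefore
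\begin{equation}\label{eq:local}
\pi(L>\lambda,\ y\in U)\le\int f_U\,\1_{\{f_U<\tau\}}\,\frac{d\mu}f .
\end{equation}
Define $r\ge0$ by $r^2=2\max\{0,\log(m/\tau)\}$. Then $me^{-r^2/2}\le\tau$. Since $m\le\sqrt e\,b_U$, we also have $r^2\le1+2\log\lambda$. With $\xi=\|x-c\|$,
\[
m\,e^{-(\xi+1)^2/2}\le f_U(x)\le m\,e^{-(\xi-1)_+^2/2}.
\]
Thus $f_U\1_{\{f_U<\tau\}}$ vanishes for $\xi\le r-1$, is at most $\tau$ everywhere, and is at most $\tau e^{-j^2/2}$ for $\xi\ge r+1+j$, where $j=0,1,\dots$

A spherical shell of thickness $1$ and outer radius $\xi$ meets at most $C(1+\xi)^{d-1}$ cubes. Summing (\ref{eq:cube}) over the shells bounds (\ref{eq:local}) by
\[
C\tau(1+r)^{d-1}\le C\,b_U\,\lambda^{-1}(\log\lambda)^{(d-1)/2}.
\]
Summing over $U$ completes the proof.
\qed
\end{proof}

\begin{theorem}\label{thm:order}
Let $0<\eps\le\frac14$.
\begin{enumerate}
\item[(i)] With constants depending only on $d$,
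\[
\Gamma_d(\eps)\asymp\eps^{3/2}\left(\log\tfrac1\eps\right)^{-(d-1)/4}.
\]
\item[(ii)] With absolute constants, $\Gamma_d(\eps)\asymp\Psi_d(\eps)$ whenever $\eps\ge e^{-d}$.
\item[(iii)] With constants depending only on $\eps$,
\[
\Gamma_d(\eps)\asymp\lambda_*^d,\qquad\lambda_*=\max_{1/2<t<1}(1-t^2)^{\frac1{8t-4}}\approx0.6616 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\ell=\log\frac1\eps$ and $\lambda=C'_d\,\eps^{-1}\ell^{(d-1)/2}$. If $C'_d$ is large enough, Lemma~\ref{lem:tail} gives $\pi(L>\lambda)\le\eps/4$. When $R\ge\eps$, (\ref{eq:pi}) and (\ref{eq:RH}) give
\[
\eps/2\le\cH\le\sqrt\lambda\,\cG+\eps/4 .
\]
So $\cG\ge\eps/(4\sqrt\lambda)$, which is the lower bound.

For the upper bound write $t=1-\delta$. Then $\frac1{4t-2}\ge\frac12+\delta$ and $1-t^2\le2\delta$. Since $\log\frac1{2\eps}\ge\ell/2$,
\[
\Psi_{d-1}(2\eps)\le(2\eps)^{3/2}\sup_{\delta>0}e^{-\delta\ell/2}(2\delta)^{(d-1)/4}\le C''_d\,\eps^{3/2}\ell^{-(d-1)/4}.
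\]

(ii) The range of $\eps$ is empty for $d=1$. For $d\ge2$ put $a=\frac1{d-1}\log\frac1{2\eps}\in[0,2]$. The optimal $t$ for $\Psi_{d-1}(2\eps)$ minimizes
\[
\frac{a-\frac12\log(1-t^2)}{4t-2}.
\]
This function is less than $3$ at $t=\frac34$, and it tends to infinity at both ends of $(\frac12,1)$, uniformly in $a\ge0$. So the optimal $t$ lies in a fixed compact subinterval. Using the same $t$ for $\Psi_d(\eps/2)$ gives $\Psi_{d-1}(2\eps)\le C\,\Psi_d(\eps/2)$ with an absolute constant $C$. Both $\Gamma_d(\eps)$ and $\Psi_d(\eps)$ lie between $\Psi_d(\eps/2)$ and $\Psi_{d-1}(2\eps)$.

(iii) If $t_*$ attains $\lambda_*$, then $x^{1+1/(4t_*-2)}\lambda_*^d\le\Psi_d(x)\le x\lambda_*^d$ for $0<x\le1$. Now apply (\ref{eq:sandwich}).
\qed
\end{proof}

\begin{remark}
Remark 1 of \cite{YH12} allows the kernels $K(x-y)f(x)^{-\alpha}f(y)^{\alpha-1}$ for $0\le\alpha\le1$, all of which give the same asymptotic bound. They differ in the worst case. By symmetry, the corresponding cut is $\int_DL^{-a}d\pi$ with $a=\min\{\alpha,1-\alpha\}$, and for the sphere example it is at most $2\eps u^a$. The proof of Theorem~\ref{thm:main} then gives (\ref{eq:sandwich}) with the supremum in (\ref{eq:psi}) raised to the power $2a$. So only $\alpha\in\{0,1\}$, where the cut is $\cH$, bounds the error linearly for all labelings.
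\end{remark}

The bound extends to the error on new data, with no assumption on the class distributions beyond bounded support.

\begin{corollary}\label{cor:gen}
Let $(X_l,Y_l)_{l\le n}$, $n\ge2$, be independent draws from any distribution on $[-M_0,M_0]^d\times\{1,\dots,Q\}$, and use a bandwidth $h\le M_0$. Let $\cG$ be the cut of this labeled sample, and let $F_{n-1}$ be the plug-in classifier trained on its first $n-1$ couples. For every $\frac12<t<1$,
\[
\Pr\big(F_{n-1}(X_n)\ne Y_n\big)\le4\left[(1-t^2)^{-d/2}(\E\cG)^{4t-2}\right]^{\frac1{4t-1}}+\frac{2(2M_0)^d}{nh^d}.
\]
\end{corollary}

\begin{proof}
Rescale so that $h=1\le M_0$. By exchangeability, the left side is the expected leave-one-out error. Put $S_l=nf(X_l)$ and $T_l=\sum_m\theta_{lm}K(X_l-X_m)$, so that $\cH=\frac1n\sum_lT_l/S_l$.

If $X_l$ is misclassified when left out, then $T_l\ge S_l-T_l-1$. In that case either $T_l/S_l\ge\frac14$ or $S_l<2$. So the leave-one-out error is at most $4\cH+\frac2n\sum_lS_l^{-1}$.

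Apply Theorem~\ref{thm:cover} to the empirical measure, with $z=0$ and the parameter $t_0$ given by $2-2t_0=M_0^{-2}$. We have $K^{2-2t_0}\ge e^{-d/2}$ on the cube and $1-t_0^2\ge\frac34M_0^{-2}$. Hence
\[
\sum_lS_l^{-1}\le(4e/3)^{d/2}M_0^d\le(2M_0)^d .
\]
Finally, bound $\E\cH$ by (\ref{eq:holder}) and Jensen's inequality.
\qed
\end{proof}

The sphere example also limits bounds of this kind. By (\ref{eq:margin}) and the law of large numbers, independent samples from it have limiting error at least $\eps$ on new data, and limiting cut at most $\Psi_{d-1}(2\eps)$.

\subsection{Connection to Kernel Selection}

The constant $\rho(k)$ bounds the total weight that a single label receives from all the data. One might hope to reduce its exponential growth by choosing another kernel. The Gaussian turns out to be the best choice. In (\ref{eq:rho}) we use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

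We need the sharp Young inequality \cite{Beckner75,BL76} with its equality cases \cite[Theorem 4.2]{LL01}. For nonnegative, nonzero $g_1,g_2,g_3\in L^{3/2}(\R^d)$,
\begin{equation}\label{eq:young}
\iint g_1(x)g_2(x-y)g_3(y)\,dx\,dy\le(3/4)^{d/2}\prod_{j=1}^3\|g_j\|_{3/2}.
\end{equation}
Equality forces each $g_j$ to agree almost everywhere with a function $c_j\exp(-(x-a_j)^{\top}\Sigma(x-a_j))$, where $\Sigma$ is positive definite.

\begin{theorem}\label{thm:kernel}
Let $k\ge0$ be a bounded, even Borel function on $\R^d$ with $0<\int k<\infty$. Then
\[
\rho(k)\ge(4/3)^{d/2}.
\]
Equality holds for the kernels $c\exp(-x^\top\Sigma x)$ with $c>0$ and $\Sigma$ positive definite. Any kernel giving equality agrees with one of these almost everywhere.
\end{theorem}

\begin{proof}
In (\ref{eq:rho}) take $z=0$, and let $\mu$ have density proportional to $k$. The Cauchy--Schwarz inequality and (\ref{eq:young}) give
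\[
\rho(k)\ge\frac{\left(\int\sqrt k\,d\mu\right)^2}{\int k*\mu\,d\mu}
=\frac{\|k\|_{3/2}^3}{\iint k(x)k(x-y)k(y)\,dx\,dy}\ge(4/3)^{d/2}.
\]
If equality holds, then $k$ is almost everywhere a Gaussian, which is centered because $k$ is even. Conversely, $\rho$ is unchanged by constant factors and by invertible linear changes of variables. So Theorem~\ref{thm:cover} gives equality for every centered Gaussian.
\qed
\end{proof}

\subsection{Connection to Low Density Separation}

For a regular density and a fixed smooth boundary, $\cG/h$ converges to a multiple of the weighted volume of the boundary \cite{NBN06,YH12}. Minimizing $\cG$ is therefore expected to keep the boundary away from dense regions. The mechanism behind Theorem~\ref{thm:main} works against this: a heavy cluster outvotes its neighbors, while the normalization makes its edges to them cheap. This already happens for a fixed distribution on the line.

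\begin{proposition}\label{prop:lds}
Let $\mu$ be the equal mixture of the uniform distribution on $[-1,1]$ and a point mass at $0$. Use bandwidth $h$, put $a=\sqrt{\log(1/h)}$, and give label $2$ to the points $x>ah$ and label $1$ to the others. As $h\to0$, the class proportions tend to $\frac34$ and $\frac14$, and
\[
\cG=O(h^{5/4}),\qquad\text{while}\qquad R\ge\tfrac1{12}\,h\sqrt{\log(1/h)}\quad\text{for small }h .
\]
\end{proposition}

\begin{proof}
The point mass gives $f(hv)\ge f_1(hv)\ge\frac12e^{-v^2/2}$. So the pairs that involve the point mass contribute at most $\frac h2\int_a^\infty e^{-v^2/4}dv=O(h^{5/4})$ to $\cG$. The remaining pairs contribute at most
\[
\frac{h^2}4\iint_{u<a<v}\exp\left(-\frac{(u-v)^2}2+\frac{u^2+v^2}4\right)du\,dv .
\]
With $u=a-p$ and $v=a+q$, where $p,q>0$, the exponent is at most $\frac34a^2-\frac14(q-a)^2-\frac14p^2$. This contribution is therefore $O(h^2e^{3a^2/4})=O(h^{5/4})$.

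On the interval $(ah,\frac43ah)$ we have $f_1\ge\frac12h^{8/9}$ and $f_2\le h$. For small $h$ the whole interval is misclassified, and its mass is $ah/12$.
\qed
\end{proof}

A boundary at a fixed point of $(0,1)$ has a cut of order $h$. So for small $h$, the criterion $\cG$ prefers a boundary that converges to the point where the data are most concentrated.

\section{Conclusion}\label{sec:conclusion}

The cut induced by the plug-in classifier controls its error for every data set, labeling and bandwidth, but not linearly. The worst case is given by (\ref{eq:sandwich}). We determined its exact order when $d$ is fixed and when $\eps\ge e^{-d}$. When $d$ and $\frac1d\log\frac1\eps$ both grow, (\ref{eq:sandwich}) still holds, but we have not reduced its gap to a constant factor. The underlying covering inequality has the exact constant $(4/3)^{d/2}$. This constant determines the largest influence of one label on the soft NN error, and it characterizes the Gaussians among all kernels.

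\end{document}
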